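# Covert Signaling over Block-Fading Bosonic Channels: Exact Limits and an Unbounded Entanglement Advantage at High Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication and target detection over a thermal-noise bosonic channel whose transmissivity and uniformly random phase are redrawn in every block of $M$ modes. We assume an entanglement-breaking link to the receiver, a fixed thermal-loss link to the adversary, an unlimited secret key, and a relative-entropy covertness constraint. We determine the covert capacity and the optimal false-alarm exponent, with and without entanglement assistance. The converses allow adaptive protocols and inputs entangled across blocks. Sparse signaling is optimal in both cases: with Fock states in a secret mode when there is no assistance, and with maximally entangled states of fixed photon number when there is. In the high-loss limit and for large $M$, assistance improves both quantities by a factor of about $1.24\sqrt{g_WM}$, where $g_W$ depends only on the adversary's link. Entangled single photons attain this gain. The gain in the average-error exponent is at least of the same order, whereas it is at most 6 dB for a weak target of known phase.

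## I. Introduction

A transmitter that hides in thermal noise obeys a square-root law: its information, or its detection error exponent, grows as the square root of the number of channel uses [2]–[5]. Tan, Anderson, Bullock, and Bash [1] studied *sparse* signaling, in which a few channel uses carry pulses of fixed energy. They expressed detectability through the binomial moments of the pulse's photon number and showed that, at low brightness, a mixture of vacuum and one photon is least detectable. They then compared that state with Gaussian states for communication and sensing. Which signal is best for the task, and how much nonclassical light can gain, remained open there.

When the channel phase is known, the gain from entanglement is limited. Lloyd [6] found that one photon entangled with an idler over $M$ modes beats one unentangled photon by a factor of $M$, but a laser of the same energy removes this gap [7]. Gaussian quantum illumination gains 6 dB in the average-error exponent [8], and no probe gains more for a weak target [9]. For false-alarm exponents and capacities, the gain is logarithmic in the inverse brightness [4], [10].

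An unknown phase is usually seen as a further obstacle. With one fading realization for the whole observation, some quantum receivers lose their advantage and others keep part of it [11]–[13]. Links with moving terminals or rough targets decorrelate many times during a long covert transmission, which leads to the block model of [14]. Zhuang [15] found the assisted capacity of that model without loss or noise and gave bounds with them. Covert noncoherent capacity has been studied for classical channels [16], [17].

We solve the covert problem for the block model with an entanglement-breaking link (Theorem 1). We then show that, at high loss, the entanglement advantage is polynomial in the coherence length $M$ (Theorem 2). The mechanism is as follows.

- Without a phase reference, a weakly received $k$-photon pulse carries information proportional to $k^2$. Bright pulses are therefore favored, as in classical wideband fading [18].
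- Covertness limits useful pulses to about $\sqrt M$ photons, through the higher binomial moments identified in [1].
- An idler replaces $k^2$ by $k(k+M-1)$. Per photon, an entangled single photon is then as informative as an $M$-photon pulse, yet its higher binomial moments vanish.

Thus a factor of order $\sqrt M$ in Lloyd's gain survives against every unassisted transmitter.

Our proofs extend the moment identity of [1] to many modes and entangled inputs. They also use the Lieb–Solovej majorization theorem [19], teleportation simulation [20], chain-rule arguments from [21], [22], and position-based coding [23].

Section II gives the model, Section III the exact limits, and Section IV the advantage. Section V concludes.

## II. Preliminaries

### A. System Model

Logarithms are natural. A block has $M$ modes, with annihilation operators $\hat a_1,\dots,\hat a_M$ and total photon number $\hat N$. Its $k$-photon subspace $\mathcal H_k$ has projector $\hat\Pi_k$, dimension $d_k=\binom{M+k-1}{k}$, and maximally mixed state $\hat\omega_k=\hat\Pi_k/d_k$. The group $U(M)$ of passive linear transformations acts irreducibly on each $\mathcal H_k$.

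Let $\mathcal E^{\eta,\bar n}$ be the thermal-loss channel on a block, with transmissivity $\eta$ and $\bar n>0$ noise photons per *output* mode. It equals pure loss of transmissivity $t=\eta/(1+\bar n)$ followed by a quantum-limited amplifier of gain $1+\bar n$.

Alice uses $n$ blocks of a memoryless channel with two outputs. Only its marginals matter. The adversary Willie receives the output of $\mathcal E^{\tau,\bar n_W}$, with $\tau>0$ fixed. The legitimate receiver obtains

$$
\mathcal F(\hat\rho)=\mathbb E_\eta\,\mathcal E^{\eta,\bar n_B}\Big(\sum_k\hat\Pi_k\hat\rho\,\hat\Pi_k\Big). \tag{1}
$$

The inner sum is the effect of a uniform phase common to the block. The phase and $\eta$ are independent, are redrawn in each block, and are not revealed. The law of $\eta$ is arbitrary subject to

$$
0\le\eta\le\min\{1,\bar n_B\},\qquad \bar\eta=\mathbb E\eta>0. \tag{2}
$$

Under (2), $\mathcal F$ is entanglement breaking, because $\mathcal E^{\eta,\bar n_B}$ amounts to heterodyning and preparing a displaced thermal state with $\bar n_B-\eta$ photons per mode. We write $\hat\theta_B$ and $\hat\theta_W$ for the thermal outputs produced by vacuum, and put

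$$
g_W=\frac{\tau^2}{\bar n_W(1+\bar n_W)},\qquad g_B=\frac{\bar\eta^2}{\bar n_B(1+\bar n_B)}.
$$

*1) Communication Model:* Alice sends one of $J$ equiprobable messages to Bob. In an *unassisted* protocol, they share unlimited secret randomness, each has a quantum memory, and Bob may send secret classical feedback after each block. In an *assisted* protocol, they may also share any entangled state and use quantum feedback. The channel is the only route from Alice to Bob.

*2) Sensing Model:* If the target is present ($H_1$), the return channel is $\mathcal F$. If it is absent ($H_0$), every return is $\hat\theta_B$. Willie's channel is the same under both hypotheses. In an *assisted* protocol, Alice may apply any quantum operation to her memory and returns between blocks.

In an *unassisted* protocol, her transmitter and receiver are connected as in unassisted communication, and the receiver makes the decision. Probes may be nonclassical, adaptive, and entangled across blocks, and the returns may be measured collectively. The receiver has no idler. We denote the false-alarm and missed-detection probabilities by $P_{\rm FA}$ and $P_{\rm MD}$.

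### B. Covertness Criteria

Fix $\delta>0$. A protocol is covert if Willie's state, averaged over all secrets, satisfies

$$
D\big(\hat\rho_{W^n}\,\|\,\hat\theta_W^{\otimes n}\big)\le\delta, \tag{3}
$$

where $D$ is the quantum relative entropy. In sensing, (3) must hold under both hypotheses.

The *covert capacity* is the supremum of $\liminf(\log J)/\sqrt n$ over covert codes with vanishing error probability. The *covert sensing exponent* is the supremum of $\liminf(-\log P_{\rm FA})/\sqrt n$ over covert protocols with $P_{\rm MD}\to0$.

### C. Sparse Signaling

Let $\pi$ be a finitely supported distribution on $\{1,2,\dots\}$. Alice leaves each block empty with probability $1-\alpha$. Otherwise she draws $k\sim\pi$ and sends one of two states.

- **Unassisted (U):** the state $|k_v\rangle$ of $k$ photons in a secret mode $v\in\mathbb C^M$. The law of $v$ is chosen so that $\mathbb E|k_v\rangle\langle k_v|=\hat\omega_k$. By Schur's lemma and Carathéodory's theorem, a finitely supported law suffices.
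- **Assisted (E):** one half of the maximally entangled state $\hat\Phi_k$ on $\mathcal H_k\otimes\mathcal H_k$. The other half is the idler.

The receiver knows Alice's random choices. The information in one pulse is

$$
D_k^{\rm U}=D\big(\mathcal F(|k_v\rangle\langle k_v|)\,\|\,\hat\theta_B\big),\qquad
D_k^{\rm E}=D\big(({\rm id}\otimes\mathcal F)(\hat\Phi_k)\,\|\,\hat\omega_k\otimes\hat\theta_B\big),
$$

and both vanish for $k=0$. Detectability is measured by

$$
C_W(\pi)=\sum_{y\ge1}\frac{g_W^y\,\mu_y^2}{d_y},\qquad \mu_y=\sum_k\pi_k\binom ky. \tag{4}
$$

For $M=1$, this is the coefficient in [1, Lemma 3]. We also use (4) for unnormalized weights.

## III. Characterization of Covert Signaling under Block Fading

Our first result gives all four limits.

**Theorem 1 (Exact limits).** *Assume (2). For unassisted ($\bullet={\rm U}$) and assisted ($\bullet={\rm E}$) protocols, the covert capacity and the covert sensing exponent both equal*

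$$
L_\bullet=\sqrt{2\delta}\;\sup_\pi\frac{\sum_k\pi_kD_k^\bullet}{\sqrt{C_W(\pi)}}<\infty, \tag{5}
$$

*where $\pi$ ranges over finitely supported distributions on $\{1,2,\dots\}$. The nonadaptive schemes of Section II-C approach these values.*

We first compute the outputs of the sparse schemes. Next, we show that their pulses are optimal at each photon number. Finally, we show that (3) imposes the budget (4) on every protocol.

### A. A Multimode Moment Identity

Let $I$ be a finite-dimensional reference system. Consider a finite sum $\hat X=\sum_k\hat X_k$, where $\hat X_k$ acts on $I\otimes\mathcal H_k$. Its $y$-photon moment is

$$
\hat X^{(y)}=\sum_{k\ge y}\binom ky\operatorname{tr}_{k-y}\hat X_k,
$$

where $\operatorname{tr}_{k-y}$ traces out $k-y$ photons.

**Lemma 1 (Moment identity).** *Let $\mathcal E=\mathcal E^{\eta,\bar n}$ have vacuum output $\hat\theta$, and let $g=\eta^2/(\bar n(1+\bar n))$. Then*

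$$
\operatorname{tr}\big[\mathcal E(\hat X)^\dagger\,\hat\theta^{-1}\,\mathcal E(\hat X)\big]=\sum_{y\ge0}g^y\,\|\hat X^{(y)}\|_2^2 .
$$

**Lemma 2 (Willie's output).** *Input $\hat\omega_k$ gives Willie the state $r_k(\hat N)\hat\theta_W$, where $r_k$ is a polynomial that is nonnegative and nondecreasing on the nonnegative integers. Let $P_k$ be the law of his total photon count for this input. Any input with photon-number law $\pi$ gives the count law $\sum_k\pi_kP_k$. For finitely supported weights $w$,*

$$
\operatorname{Var}_{P_0}\Big(\sum_kw_kr_k\Big)=C_W(w). \tag{6}
$$

*Under either sparse scheme, his relative entropy per block is $\frac12\alpha^2C_W(\pi)+O(\alpha^3)$.*

Both lemmas are proved in Appendix I. For the legitimate receiver, put

$$
V_k^{\rm U}=k^2,\qquad V_k^{\rm E}=k(k+M-1).
$$

**Lemma 3 (Receiver's output).** *In the definition of $D_k^\bullet$, the first state equals the second times an operator $\hat\Lambda_k\ge0$. This operator commutes with the second state and is bounded by a polynomial in the received photon number. Moreover,*

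$$
D_k^\bullet\le\frac{\mathbb E\eta^2}{\bar n_B(1+\bar n_B)}V_k^\bullet,\qquad D_k^\bullet\le c_0k, \tag{7}
$$

*with $c_0$ independent of $k$. If $\eta=\epsilon\xi$ for a fixed bounded random variable $\xi$, then for fixed $k$ and $M$,*

$$
D_k^\bullet=\tfrac12g_BV_k^\bullet+O(\epsilon^3). \tag{8}
$$

Appendix II gives $\hat\Lambda_k$ explicitly and proves the lemma.

### B. Optimal Inputs for One Block

**Lemma 4 (One-block bound).** *Let $\hat\sigma_{AR}$ be a state of a block $A$ and a memory $R$, with photon-number law $\pi$ on $A$. Then*

$$
D\big(\mathcal F(\hat\sigma_{AR})\,\|\,\hat\theta_B\otimes\hat\sigma_R\big)\le\sum_k\pi_kD_k^{\rm E}.
$$

*If $\hat\sigma_{AR}$ is separable, the bound holds with $D_k^{\rm U}$ in place of $D_k^{\rm E}$.*

*Proof idea:* The random phase separates the photon-number sectors. Within a sector, teleportation proves the first bound and majorization proves the second. The details are in Appendix III.

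### C. The Photon Budget Imposed by Covertness

**Lemma 5 (Photon budget).** *Let $\pi^{(n)}$ be distributions on $\{0,1,\dots\}$ with $nD(\sum_k\pi_k^{(n)}P_k\|P_0)\le\delta$. Then*

$$
\limsup_{n\to\infty}\sqrt n\sum_k\pi_k^{(n)}D_k^\bullet\le L_\bullet,
$$

*where $L_\bullet$ is the expression in (5).*

No peak or energy constraint is assumed. Appendix IV gives the proof.

*Proof of Theorem 1:* The supremum is finite by (7) and $C_W\ge g_W\mu_1^2/M$.

*Sensing converse.* Let $R$ be Alice's entire memory in the assisted case. In the unassisted case, let it be the receiver's memory, including the shared randomness. There, the transmitter and receiver remain separable throughout, since local operations, classical feedback, and the entanglement-breaking channel $\mathcal F$ all preserve separability.

Let $\hat\rho_{AR}$ and $\hat\sigma_{AR}$ be the states just before block $i$ under $H_1$ and $H_0$. The chain rule [25, Ch. 5] gives

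$$
D\big(\mathcal F(\hat\rho_{AR})\|\hat\theta_B\otimes\hat\sigma_R\big)
=D(\hat\rho_R\|\hat\sigma_R)+D\big(\mathcal F(\hat\rho_{AR})\|\hat\theta_B\otimes\hat\rho_R\big).
$$

Lemma 4 bounds the last term. Processing between blocks cannot increase the relative entropy on $R$. Let $\pi^{(n)}$ be the input photon-number law under $H_1$, averaged over blocks. Summing over $i$ and applying data processing to the decision gives

$$
(1-P_{\rm MD})\log\frac1{P_{\rm FA}}\le n\sum_k\pi_k^{(n)}D_k^\bullet+\log2. \tag{9}
$$

Now let Willie count the photons in each block. Data processing, superadditivity against a product law, and convexity turn (3) into $nD(\sum_k\pi_k^{(n)}P_k\|P_0)\le\delta$. Lemma 5 and (9) prove the converse.

*Communication converse.* Add to $R$ a copy of the message that is not used until the end. Declare $H_1$ if Bob's estimate matches it. Under $H_0$, his estimate is independent of the message, so $P_{\rm FA}=1/J$. Under $H_1$, $P_{\rm MD}$ is the code's error probability. The sensing converse applies.

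*Sensing achievability.* Fix $\pi$, $0<\delta'<\delta$, and $0<\gamma<1$. Put $\alpha=\sqrt{2\delta'/(nC_W(\pi))}$ and $\bar D=\sum_k\pi_kD_k^\bullet>0$. By Lemma 2, (3) holds for large $n$.

Let $\hat\Lambda$ act on the reference and output of one block. It equals $\hat\Lambda_k$ if the reference records a $k$-photon pulse, and the identity if it records silence. Measure it in every block, with outcomes $\Lambda_i$, and declare $H_1$ when

$$
\sum_i\log\Lambda_i\ge\Gamma:=(1-\gamma)n\alpha\bar D. \tag{10}
$$

Under $H_1$, the sum has mean $n\alpha\bar D$ and variance $O(n\alpha)$, so $P_{\rm MD}\to0$. Under $H_0$, $\prod_i\Lambda_i$ has mean one, so $P_{\rm FA}\le e^{-\Gamma}$. Letting $\gamma\to0$ and $\delta'\to\delta$, and optimizing $\pi$, gives (5).

*Communication achievability.* As in [23], Alice and Bob share $J$ independent copies of the $n$-block signal–reference state. In the unassisted case the references are classical and form the key. Alice sends the signal indexed by her message, so Willie's state is as above.

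Bob applies the projective test (10) with each reference in turn until one accepts. The quantum union bound [24] says that a sequence of projective tests fails with probability at most four times the sum of their individual failure probabilities. His error probability is therefore at most $4(P_{\rm MD}+J\beta)$, where $\beta$ is the acceptance probability for a reference independent of the output.

For such a reference, $\hat\Lambda-1$ vanishes when the reference records silence, and has mean zero when the transmitted block is empty. Thus $\hat\Lambda$ has mean $1+O(\alpha^2)$, and

$$
\beta\le e^{-\Gamma}\big(1+O(\alpha^2)\big)^n=O(e^{-\Gamma}).
$$

Taking $J=\lfloor e^{(1-\gamma)\Gamma}\rfloor$ completes the proof. ∎

## IV. Impact on Covert Communication and Sensing

Let $x_*\approx1.5936$ be the positive root of $x=2(1-e^{-x})$, and let

$$
c_*=\big(x_*(2-x_*)\big)^{-1/2}\approx1.243.
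$$

**Theorem 2 (Entanglement advantage).** *Assume (2).*

*(a) For every $M$ and all channel parameters,*

$$
\frac{L_{\rm E}}{L_{\rm U}}\ge\frac{\bar\eta\,\bar n_B}{2\,\mathbb E\eta^2}\Big(1-\frac1M\Big)\frac{\log\big(1+(M-1)\bar\eta/\bar n_B\big)}{\sqrt{1+2(M+1)/g_W}}. \tag{11}
$$

*(b) Let $\eta=\epsilon\xi$ for a fixed bounded random variable $\xi$. The high-loss limit $A(M)=\lim_{\epsilon\to0}L_{\rm E}/L_{\rm U}$ exists and depends only on $M$ and $g_W$. As $M\to\infty$ with $g_W$ fixed,*

$$
A(M)=(c_*+o(1))\sqrt{g_WM}. \tag{12}
$$

*In this order of limits, entangled single photons attain $L_{\rm E}$, and Fock pulses of about $\sqrt{x_*M/g_W}$ photons attain $L_{\rm U}$, each within a factor $1+o(1)$.*

*Proof of (a):* Since $k^2=k+2\binom k2$, the Cauchy–Schwarz inequality and the first two terms of (4) give

$$
\sum_k\pi_kk^2=\mu_1+2\mu_2\le\sqrt{\frac M{g_W}\Big(1+\frac{2(M+1)}{g_W}\Big)}\,\sqrt{C_W(\pi)}. \tag{13}
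$$

Together with (7), this bounds $L_{\rm U}$.

For $L_{\rm E}$, take $k=1$, so that $C_W=g_W/M$. Put $\bar t=\bar\eta/(1+\bar n_B)$. Appendix II constructs a two-outcome measurement on the idler and return whose click probabilities under $H_0$ and $H_1$ are

$$
p_0=\frac{\bar n_B}{M(1+\bar n_B)},\qquad p_1=p_0+\bar t\,(1-p_0). \tag{14}
$$

Data processing and the inequality $\log(1+s)\ge 2s/(2+s)$ for $s\ge0$ give

$$
D_1^{\rm E}\ge p_1\log\frac{p_1}{p_0}-p_1+p_0\ge\frac{p_1-p_0}2\log\frac{p_1}{p_0}.
$$

Here $p_1-p_0\ge\bar t(1-1/M)$ and $p_1/p_0\ge1+(M-1)\bar\eta/\bar n_B$. Dividing the resulting bound on $L_{\rm E}$ by the bound on $L_{\rm U}$ gives (11). ∎

Part (b) is proved in Appendix V.

The gain does not require the iterated limit in (b). For constant $\eta$ and $M\approx\bar n_B/\eta$, the right side of (11) grows as $\eta^{-1/2}$. For example, $\bar n_B=\bar n_W=1$, $\tau=1/2$, $\eta=10^{-6}$, and $M=10^6$ give $L_{\rm E}/L_{\rm U}>86$, or more than 19 dB.

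The sensing criterion of [1], [8] is the average error $P_e=(P_{\rm FA}+P_{\rm MD})/2$. The gap persists for it.

**Corollary 1 (Average error).** *Assume (2). Every sequence of covert unassisted protocols satisfies $\limsup(-\log P_e)/\sqrt n\le L_{\rm U}$. Nonadaptive signaling with entangled single photons achieves every exponent below*

$$
E_1=\sqrt{\frac{\delta M}{2g_W}}\,\big(\sqrt{p_1}-\sqrt{p_0}\big)^2 .
$$

*In the limits of Theorem 2(b), $E_1/L_{\rm U}=(c_*/4+o(1))\sqrt{g_WM}$.*

*Proof:* Along any subsequence with $P_e\to0$, we have $P_{\rm MD}\to0$ and $P_e\ge P_{\rm FA}/2$. Thus (9) and Lemma 5 give the first claim.

With measurement (14), the Bhattacharyya bound gives

$$
P_e\le\tfrac12\exp\big[-\tfrac12n\alpha(\sqrt{p_1}-\sqrt{p_0})^2\big].
$$

Take $\alpha=\sqrt{2\delta'M/(ng_W)}$ with $\delta'<\delta$ to get the second claim. Finally, $(\sqrt{p_1}-\sqrt{p_0})^2\sim g_BM(1-p_0)^2/4$ as $\epsilon\to0$. Comparing with (23) and (25) in Appendix V gives the third. ∎

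The advantage tolerates idler loss. Suppose the stored idler undergoes pure loss with transmissivity $\lambda>0$. The receiver can check whether the idler photon is present and ignore the block if it is not. This multiplies the single-photon lower bounds by $\lambda$, so their growth in $M$ is unchanged.

## V. Conclusion

We determined the covert capacity and false-alarm exponent of entanglement-breaking block-fading bosonic channels with an unlimited key. Sparse signaling is optimal among all adaptive protocols. At high loss and large $M$, the vacuum and single-photon mixture of [1] becomes asymptotically optimal for both tasks once the photon is entangled over a coherence block. It then outperforms every unassisted scheme by a factor of order $\sqrt{g_WM}$.

This gain is large when $g_WM\gg1$, and our receiver measures the $2M$ idler and return modes of a block jointly. Simpler receivers, the required key size, and the exact average-error exponents remain to be determined.

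## Appendix I: Proofs of Lemmas 1 and 2

Write $G=1+\bar n$, $\zeta=\bar n/G$, $t=\eta/G$, and $b_{k,j}(t)=\binom kjt^j(1-t)^{k-j}$. Then $\hat\theta=G^{-M}\zeta^{\hat N}$. Pure loss maps an operator $\hat X$ on $\mathcal H_k$ to $\sum_jb_{k,j}(t)\operatorname{tr}_{k-j}\hat X$. The amplifier is

$$
\mathcal A(\hat X)=G^{-M}\sum_{i\ge0}\frac{\zeta^i}{i!}\,\mathcal T^i\big(G^{-\hat N/2}\hat XG^{-\hat N/2}\big),\qquad
\mathcal T(\hat X)=\sum_{m=1}^M\hat a_m^\dagger\hat X\hat a_m. \tag{15}
$$

Creation operators commute with each other. Hence, if $\hat f$ is a homogeneous polynomial of degree $j$ in them,

$$
\mathcal A\big(\hat f|0\rangle\langle0|\hat f^\dagger\big)=G^{-j}\hat f\hat\theta\hat f^\dagger=\bar n^{-j}\,\hat\theta\hat f\hat f^\dagger. \tag{16}
$$

*Proof of Lemma 1:* Summing over matrix entries on $I$ reduces the claim to trivial $I$. For $z,w\in\mathbb C^M$, let $\hat X=e^{z\cdot\hat a^\dagger}|0\rangle\langle0|e^{\bar w\cdot\hat a}$, and define $\hat X'$ from $z',w'$ in the same way. With $s=\sqrt{t/G}$,

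$$
\mathcal E(\hat X)=e^{(1-t)z\cdot\bar w}\,e^{sz\cdot\hat a^\dagger}\hat\theta\,e^{s\bar w\cdot\hat a}.
$$

We have $\hat\theta\hat a_m\hat\theta^{-1}=\hat a_m/\zeta$. Wick's formula, with $\langle\hat a_m\hat a_m^\dagger\rangle=G$ and $\langle\hat a_m^\dagger\hat a_m\rangle=\bar n$, gives

$$
\operatorname{tr}\big[\hat\theta\,e^{s\bar w'\cdot\hat a}e^{sw\cdot\hat a^\dagger}e^{s\bar z\cdot\hat a/\zeta}e^{sz'\cdot\hat a^\dagger}\big]
=e^{t(w\cdot\bar w'+z'\cdot\bar w'+\bar z\cdot w+\bar z\cdot z'/\zeta)}.
$$

For multi-indices $p,q$, put $m_{pq}(\hat X)=\operatorname{tr}[\hat a^p\hat X\hat a^{\dagger q}]$. Here this equals $z^p\bar w^qe^{z\cdot\bar w}$. Restoring the prefactors yields

$$
\operatorname{tr}\big[\mathcal E(\hat X)^\dagger\hat\theta^{-1}\mathcal E(\hat X')\big]
=\sum_{p,q}\frac{(t/\zeta)^{|p|}\,t^{|q|}}{p!\,q!}\,\overline{m_{pq}(\hat X)}\,m_{pq}(\hat X').
$$

Both sides are entire in $(\bar z,w,z',\bar w')$. Comparing Taylor coefficients extends the identity to all operators of finite Fock support.

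If $\hat X$ commutes with $\hat N$, only terms with $|p|=|q|=y$ remain. The numbers $m_{pq}(\hat X)/\sqrt{p!q!}$ are then the matrix entries of $\hat X^{(y)}$, and $t^2/\zeta=g$. ∎

*Proof of Lemma 2:* We have $\operatorname{tr}_{k-j}\hat\omega_k=\hat\omega_j$ and $\sum_{|p|=j}\hat a^{\dagger p}\hat a^p/p!=\binom{\hat N}j$. Thus (16) gives

$$
r_k(\ell)=\sum_{j=0}^kb_{k,j}\Big(\frac{\tau}{1+\bar n_W}\Big)\frac{\binom\ell j}{d_j\,\bar n_W^j},
$$

which has the stated properties. Willie's channel commutes with $U(M)$, and his total count is invariant under it. Averaging any input over $U(M)$ gives $\sum_k\pi_k\hat\omega_k$, which proves the claim about count laws.

Apply Lemma 1 to $\hat X=\sum_kw_k(\hat\omega_k-\hat\omega_0)$. Its zeroth moment vanishes and its other moments are $\mu_y\hat\omega_y$. This gives (6). The final claim follows from (6) and

$$
\big|x\log x-(x-1)-\tfrac12(x-1)^2\big|\le|x-1|^3,\qquad x\ge0, \tag{17}
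$$

applied to $x=1+\alpha\sum_k\pi_k(r_k-1)$. All moments of $P_0$ are finite. ∎

## Appendix II: Proof of Lemma 3 and the Single-Photon Test

Let $q_{k,j}=\mathbb E\,b_{k,j}(\eta/(1+\bar n_B))$. Let $\hat c_m$ be the idler annihilation operators and $\hat S=\sum_m\hat a_m\hat c_m$. Write $\hat N_v$ for the photon number of mode $v$. We claim that $\hat\Lambda_k=\sum_{j=0}^kq_{k,j}\hat Z_{k,j}$, where

$$
\hat Z^{\rm U}_{k,j}=\frac1{\bar n_B^j}\binom{\hat N_v}j,\qquad
\hat Z^{\rm E}_{k,j}=\frac{\hat S^{\dagger j}\hat S^j}{\bar n_B^j\,(j!)^2\binom kj}. \tag{18}
$$

The first formula is (16). For the second, note that $\hat\Phi_k$ projects onto $\hat S^{\dagger k}|0,0\rangle$. Tracing out $k-j$ signal photons leaves a multiple of $\hat S^{\dagger j}(\hat\Pi_{k-j}\otimes|0\rangle\langle0|)\hat S^j$. As in (16), amplification turns this into a multiple of $(\hat\omega_k\otimes\hat\theta_B)\hat S^{\dagger j}\hat S^j$. The constant follows from $\hat S^j=\sum_{|p|=j}(j!/p!)\hat a^p\hat c^p$ and the thermal moments $\langle\hat a^{\dagger p}\hat a^q\rangle=\delta_{pq}\,p!\,\bar n_B^{|p|}$.

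The operators in (18) are positive, conserve the return and idler photon numbers, and are polynomially bounded. They therefore commute with the state under $H_0$. Writing $\langle\cdot\rangle_0$ for expectation in that state, we have $D_k^\bullet=\langle\hat\Lambda_k\log\hat\Lambda_k\rangle_0$.

Suppose first that $\eta$ is constant, and put $g=\eta^2/(\bar n_B(1+\bar n_B))$. Lemma 1 gives

$$
\langle\hat\Lambda_k^2\rangle_0=\sum_yg^y\binom ky\binom{k'}y,\qquad
k'=\begin{cases}k,&\bullet={\rm U},\\ k+M-1,&\bullet={\rm E}.\end{cases} \tag{19}
$$

For U, this holds because every marginal of $|k_v\rangle$ is pure. For E, the state $\operatorname{tr}_{k-y}\hat\Phi_k$ has the same purity as its complement $\hat\omega_{k-y}$, namely $1/d_{k-y}$. Inverting the idler state contributes a factor $d_k$, and $\binom kyd_k/d_{k-y}=\binom{k+M-1}y$.

Jensen's inequality gives $D_k^\bullet\le\log\langle\hat\Lambda_k^2\rangle_0$. The sum in (19) is at most $e^{gkk'}$ and at most $(1+\sqrt g)^{k+k'}$. This proves (7) for constant $\eta$. Convexity of relative entropy extends it to random $\eta$.

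For $\eta=\epsilon\xi$,

$$
\hat\Lambda_k-1=k\bar t\,(\hat Z_{k,1}-1)+O(\epsilon^2),
$$

with a polynomially bounded remainder. By (17),

$$
D_k^\bullet=\tfrac12k^2\bar t^{\,2}\langle(\hat Z_{k,1}-1)^2\rangle_0+O(\epsilon^3).
$$

The leading term depends on $\eta$ only through $\bar\eta$. Comparing with (19) for constant $\eta$ identifies it as $g_Bkk'/2$. This proves (8). ∎

*The single-photon test.* For $k=1$, let $\hat Q$ project onto the support of $\hat S^\dagger\hat S$ in the space with one idler photon. Since $\hat S^\dagger$ is injective, $\hat Q$ has rank $d_{\ell-1}$ in the sector with $\ell\ge1$ return photons, and rank zero for $\ell=0$. With $\zeta=\bar n_B/(1+\bar n_B)$,

$$
p_0=\langle\hat Q\rangle_0=\frac{(1-\zeta)^M}M\sum_{\ell\ge1}\zeta^\ell d_{\ell-1}=\frac\zeta M.
$$

Also $\hat Q\hat Z_{1,1}=\hat Z_{1,1}$, so $p_1=\langle\hat Q\hat\Lambda_1\rangle_0=(1-\bar t)p_0+\bar t$. This is (14).

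## Appendix III: Proof of Lemma 4

By (1), we may first project $A$ onto its photon-number sectors. This preserves separability and the marginal on $R$. Joint convexity then reduces the lemma to states supported on $\mathcal H_k\otimes R$.

*General states.* Let $\mathcal G$ be either $\mathcal F$ or the channel that always outputs $\hat\theta_B$. Both commute with $U(M)$. Given the state $({\rm id}\otimes\mathcal G)(\hat\Phi_k)$ on $IB$, prepare $\hat\sigma_{AR}$ and measure $AI$ with the operators

$$
d_k^2\,(\hat U^\dagger\otimes1)\hat\Phi_k(\hat U\otimes1)\,dU,
$$

where $dU$ is Haar measure on $U(M)$. They integrate to the identity by irreducibility. Outcome $U$ leaves $BR$ in the state $\hat U\mathcal G(\hat\sigma_{AR})\hat U^\dagger$, and we undo $\hat U$.

This procedure does not depend on $\mathcal G$. It maps the two states defining $D_k^{\rm E}$ to $\mathcal F(\hat\sigma_{AR})$ and $\hat\theta_B\otimes\hat\sigma_R$. Data processing proves the first bound.

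*Separable states.* By joint convexity and lower semicontinuity, it suffices to show that $D(\mathcal F(\hat\psi)\|\hat\theta_B)\le D_k^{\rm U}$ for every state $\hat\psi$ on $\mathcal H_k$. We use the following result, with $\mathcal T$ as in (15).

> **Lieb–Solovej** [19, Th. 4.2]. For every state $\hat\rho$ on $\mathcal H_j$ and every $i\ge0$, the eigenvalues of $\mathcal T^i(\hat\rho)$ are majorized by those of $\mathcal T^i(|j_v\rangle\langle j_v|)$.

By (15), $\mathcal F(\hat\psi)$ is block diagonal. Its block on $\mathcal H_\ell$ is

$$
\sum_{j\le\min\{k,\ell\}}c_{j,\ell}\,\mathcal T^{\ell-j}(\operatorname{tr}_{k-j}\hat\psi),
$$

with $c_{j,\ell}\ge0$ independent of $\hat\psi$. For $\hat\psi=|k_v\rangle\langle k_v|$, (16) shows that the $j$th term is a multiple of $\binom{\hat N_v}j\hat\Pi_\ell$. These terms are all nondecreasing functions of the same operator $\hat N_v$.

The sum of the $m$ largest eigenvalues is subadditive in general, and is additive for such commonly ordered terms. Hence the block for $|k_v\rangle$ majorizes the block for any $\hat\psi$. The blocks have equal traces, and $\hat\theta_B$ is a scalar on $\mathcal H_\ell$. Convexity of $x\log x$ and summation over $\ell$ give the claim. ∎

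## Appendix IV: Proof of Lemma 5

Put $w_k=\sqrt n\,\pi_k^{(n)}$ for $k\ge1$, and write $\mathbb E_k$ for expectation under $P_k$. Let $f(\ell)\ge0$ be nondecreasing with at most linear growth. The variational inequality $\mathbb E_Ph\le D(P\|P_0)+\log\mathbb E_0e^h$, applied to $h=(f-\mathbb E_0f)/\sqrt n$, gives

$$
\sum_{k\ge1}w_k(\mathbb E_kf-\mathbb E_0f)\le\delta+\tfrac12\operatorname{Var}_0f+o(1). \tag{20}
$$

The expansion is valid because $P_0$ has an exponential tail. Each difference on the left equals $\operatorname{Cov}_0(r_k,f)$. It is nonnegative because both functions are nondecreasing, so terms may be dropped.

*Bright pulses.* Fix $a>0$. Choose $\ell_0\ge0$ so that $f=a(\ell-\ell_0)_+$ satisfies $\mathbb E_0f^2\le1$. Since $\mathbb E_k\ell-\mathbb E_0\ell=\tau k$, we have $\mathbb E_kf-\mathbb E_0f\ge a(\tau k-\ell_0)$. With $k_0=\lceil2\ell_0/\tau\rceil$, (20) gives

$$
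\limsup_{n\to\infty}\sum_{k>k_0}kw_k\le\frac{2\delta+1}{a\tau}. \tag{21}
$$

*Remaining pulses.* Taking $f=\ell$ in (20) shows that $\sum_kkw_k$ is bounded. Choose a subsequence that attains the limit superior in the lemma and along which $w_k\to w_k^\infty$ for all $k\le k_0$. Set $w^\infty_k=0$ for $k>k_0$, and put $F=\sum_kw_k^\infty r_k$. Applying (20) to $f=\min\{F,b\}$ gives

$$
\operatorname{Cov}_0(F,f)\le\delta+\tfrac12\operatorname{Var}_0f.
$$

Letting $b\to\infty$ and using (6), we obtain

$$
C_W(w^\infty)=\operatorname{Var}_0F\le2\delta. \tag{22}
$$

The ratio in (5) is unchanged by scaling $\pi$, so (22) implies $\sum_kw_k^\infty D_k^\bullet\le L_\bullet$. By (7) and (21), the bright pulses add at most $c_0(2\delta+1)/(a\tau)$. Letting $a\to\infty$ completes the proof. ∎

## Appendix V: Proof of Theorem 2(b)

Define

$$
\Sigma_\bullet=\sup_\pi\frac{\sum_k\pi_kV_k^\bullet}{\sqrt{C_W(\pi)}},
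$$

which is finite by (13) and $V_k^{\rm E}\le Mk^2$. By (7), $D_k^\bullet/g_B\le CV_k^\bullet$, with $C=\mathbb E\xi^2/(\mathbb E\xi)^2$. For $k_0\ge3$, the third term of (4) gives

$$
\sum_{k>k_0}\pi_kV_k^\bullet\le\Big(\sup_{k>k_0}\frac{V_k^\bullet}{\binom k3}\Big)\sqrt{\frac{d_3}{g_W^3}}\,\sqrt{C_W(\pi)}.
$$

The supremum tends to zero as $k_0\to\infty$. Thus (8) may be inserted into (5) uniformly in $\pi$, and

$$
\lim_{\epsilon\to0}\frac{L_\bullet}{g_B}=\sqrt{\frac\delta2}\;\Sigma_\bullet. \tag{23}
$$

In particular, $A(M)=\Sigma_{\rm E}/\Sigma_{\rm U}$.

*Assisted protocols.* Here $\sum_k\pi_kV_k^{\rm E}=M\mu_1+2\mu_2$. The choice $k=1$ and the Cauchy–Schwarz inequality give

$$
\sqrt{\frac{M^3}{g_W}}\le\Sigma_{\rm E}\le\sqrt{\frac{M^3}{g_W}\Big(1+\frac{2(M+1)}{g_WM^2}\Big)}. \tag{24}
$$

*Unassisted protocols.* Introduce the positive semidefinite kernel

$$
B(k,k')=\sum_{y\ge1}\frac{g_W^y}{d_y}\binom ky\binom{k'}y,
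$$

so that $C_W(\pi)=\sum_{k,k'}\pi_k\pi_{k'}B(k,k')$. Let $K=\lceil\sqrt{x_*M/g_W}\,\rceil$. The Cauchy–Schwarz inequality gives $\sum_k\pi_kB(k,K)\le\sqrt{B(K,K)C_W(\pi)}$. Together with the point mass at $K$, this yields

$$
\frac{K^2}{\sqrt{B(K,K)}}\le\Sigma_{\rm U}\le\sqrt{B(K,K)}\;\sup_{k\ge1}\frac{k^2}{B(k,K)}.
$$

Put $x=g_WkK/M$, so that $k^2=(1+o(1))\,x^2M/(g_Wx_*)$ uniformly in $k$. Since $d_y\ge M^y/y!$, the $y$th term of $B(k,K)$ is at most $x^y/y!$. It is asymptotic to this value when $x$ stays in a compact subset of $(0,\infty)$. Hence $B(k,K)-(e^x-1)\to0$ uniformly on such sets.

The first term of $B$ gives $x^2/B(k,K)\le x$. For $x\ge1$ and large $M$, the third term gives $x^2/B(k,K)=O(1/x)$ uniformly. Small and large $x$ therefore do not affect the limiting supremum, and

$$
\sup_k\frac{x^2}{B(k,K)}\to\max_{x>0}\frac{x^2}{e^x-1}=\frac{x_*^2}{e^{x_*}-1}.
$$

The two bounds on $\Sigma_{\rm U}$ now agree to leading order. Using $e^{x_*}-1=x_*/(2-x_*)$,

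$$
\Sigma_{\rm U}=(1+o(1))\,\frac M{g_W}\,\frac{x_*}{\sqrt{e^{x_*}-1}}=(1+o(1))\,\frac{M}{c_*g_W}. \tag{25}
$$

Dividing (24) by (25) proves (12). The lower bounds used single photons and $K$-photon pulses, respectively, which proves the last assertion. ∎

## References

[1] T. Tan, E. J. D. Anderson, M. S. Bullock, and B. A. Bash, "Covert signaling for communication and sensing over the bosonic channels," arXiv:2605.08066, 2026.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] M. S. Bullock, C. N. Gagatsos, S. Guha, and B. A. Bash, "Fundamental limits of quantum-secure covert communication over bosonic channels," *IEEE J. Sel. Areas Commun.*, vol. 38, 2020.

[4] C. N. Gagatsos, M. S. Bullock, and B. A. Bash, "Covert capacity of bosonic channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

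[5] G. Y. Tham, R. Nair, and M. Gu, "Quantum limits of covert target detection," arXiv:2310.11013, 2023.

[6] S. Lloyd, "Enhanced sensitivity of photodetection via quantum illumination," *Science*, vol. 321, p. 1463, 2008.

[7] J. H. Shapiro and S. Lloyd, "Quantum illumination versus coherent-state target detection," *New J. Phys.*, vol. 11, 063045, 2009.

[8] S.-H. Tan *et al.*, "Quantum illumination with Gaussian states," *Phys. Rev. Lett.*, vol. 101, 253601, 2008.

[9] R. Nair and M. Gu, "Fundamental limits of quantum illumination," *Optica*, vol. 7, p. 771, 2020.

[10] M. M. Wilde, M. Tomamichel, S. Lloyd, and M. Berta, "Gaussian hypothesis testing and quantum illumination," *Phys. Rev. Lett.*, vol. 119, 120501, 2017.

[11] Q. Zhuang, Z. Zhang, and J. H. Shapiro, "Quantum illumination for enhanced detection of Rayleigh-fading targets," *Phys. Rev. A*, vol. 96, 020302, 2017.

[12] X. Chen and Q. Zhuang, "Entanglement-assisted detection of fading targets via correlation-to-displacement conversion," *Phys. Rev. A*, vol. 107, 062405, 2023.

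[13] K. Shiraiwa and S. Kukita, "Limits of independent and identical measurements for quantum illumination with an unknown return phase," arXiv:2608.13997, 2026.

[14] M. Fanizza, M. Rosati, M. Skotiniotis, J. Calsamiglia, and V. Giovannetti, "Classical capacity of quantum Gaussian codes without a phase reference: when squeezing helps," arXiv:2006.06522, 2020.

[15] Q. Zhuang, "Quantum-enabled communication without a phase reference," *Phys. Rev. Lett.*, vol. 126, 060502, 2021.

[16] M. Tahmasbi, A. Savard, and M. R. Bloch, "Covert capacity of non-coherent Rayleigh-fading channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] C. Qi and T. Koch, "The covert capacity of noncoherent Rayleigh-fading channels under forward and reverse relative entropy constraints," arXiv:2612.42295.

[18] M. Médard and R. G. Gallager, "Bandwidth scaling for fading multipath channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

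[19] E. H. Lieb and J. P. Solovej, "Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states," *Commun. Math. Phys.*, vol. 348, 2016; arXiv:1506.07633.

[20] S. Pirandola and C. Lupo, "Ultimate precision of adaptive noise estimation," *Phys. Rev. Lett.*, vol. 118, 100502, 2017.

[21] T. Cooney, M. Mosonyi, and M. M. Wilde, "Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication," *Commun. Math. Phys.*, vol. 344, 2016.

[22] G. Bowen and R. Nagarajan, "On feedback and the classical capacity of a noisy quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[23] A. Anshu, R. Jain, and N. A. Warsi, "Building blocks for communication over noisy quantum networks," *IEEE Trans. Inf. Theory*, vol. 65, p. 1287, 2019.

[24] S. Khabbazi Oskouei, S. Mancini, and M. M. Wilde, "Union bound for quantum information processing," *Proc. R. Soc. A*, vol. 475, 2019; arXiv:1804.08144.

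[25] M. Ohya and D. Petz, *Quantum Entropy and Its Use*. Springer, 1993.
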